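\documentclass[twocolumn,pra,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\NS}{{\bar N}_{\rm S}}
\newcommand{\NB}{{\bar N}_{\rm B}}
\newcommand{\NT}{{\bar N}_{\rm T}}
\newcommand{\CE}{C_{\rm E}}
\newcommand{\RM}{R_{\rm E}^{(M)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A short proof of the logarithmic entanglement-assisted rate gain of sum-frequency-generation transceivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement shared in advance multiplies the capacity of a lossy thermal-noise bosonic channel by a factor of order $\ln(1/\NS)$ when the transmitted photon number per mode $\NS$ is small. Cox \emph{et al.} derived this scaling for two structured transceivers, using an approximate model of sum-frequency generation (SFG). We give a short proof that uses the exact SFG dynamics. It bounds the rate by two matrix elements, which involve at most one idler photon. We assume ideal components, and let $\NS\to0$ at fixed transmissivity and fixed nonzero noise. For any fixed number $M$ of modes per symbol, both transceivers reach more than $1/7$ of the entanglement-assisted capacity $\CE$ as their number of SFG stages grows. The leading coefficient found by Cox \emph{et al.} is guaranteed as $M\to\infty$, and for every $M$ within their model. The argument is shortest for a receiver with one SFG gate per symbol and a reduced interaction time. This receiver reaches at least the fraction $[1-5/(8M)]^2$ of $\CE$, and attains $\CE$ to leading order when $M$ grows like $\ln(1/\NS)$.
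\end{abstract}
\maketitle

\section{Introduction}

Shared entanglement can speed up classical communication even over a channel noisy enough to destroy it. The standard optical example is the channel ${\cal N}$ with input-output relation $\hat a_{\rm R}=\sqrt\eta\,\hat a_{\rm S}+\sqrt{1-\eta}\,\hat a_{\rm E}$. Here $0<\eta<1$, the environment is thermal with $\NB>0$ mean photons, and Alice sends $\NS$ mean photons per mode to Bob. We abbreviate
\begin{equation}
n=\NS,\qquad N=(1-\eta)\NB,\qquad y=1+N,
\end{equation}
and measure rates in nats per mode. As $n\to0$, the Holevo capacity~\cite{Gio14} and the entanglement-assisted capacity~\cite{BSST,HW,Gio03} are
\begin{align}
C&=\eta n\ln(1+1/N)+O(n^2),\label{eq:C}\\
\CE&=\frac{\eta n}{y}\ln\frac1n+O(n).\label{eq:CE}
\end{align}
Their ratio grows like $\ln(1/n)$, with a coefficient that tends to $1$ in bright noise. Phase modulation of two-mode squeezed vacuum (TMSV) is enough to obtain this gain, provided that Bob has a suitable collective measurement~\cite{Shi20}.

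Guha, Zhuang and Bash~\cite{GZB} proposed a structured measurement for this purpose, and Cox \emph{et al.}~\cite{Cox} developed it into two joint-detection receivers, JDR1 and JDR2. Both combine the $K$-stage sum-frequency-generation (SFG) module of Ref.~\cite{ZZS} with a Hadamard code and the Green Machine interferometer~\cite{Guh11}. The main result of Ref.~\cite{Cox} is that their rate $\RM$, with $M$ modes per symbol, has the scaling
\begin{equation}
\RM/C=\Theta\big(\ln(1/n)\big)\quad\text{for every }M.\label{eq:scaling}
\end{equation}
The leading term found there for JDR1 at large $K$ is $(\gamma/2)\CE$, where $\gamma=1-e^{-2y}$. The derivation replaces the SFG outputs by displaced thermal states, following the qubit approximation of Ref.~\cite{ZZS}. It then expands the capacity of noisy pulse-position modulation (PPM) with the Lambert $W$ function~\cite{JB}, or quotes the asymptotics of Ref.~\cite{WW}.

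A second route is the correlation-to-displacement receiver of Shi \emph{et al.}~\cite{SZZ,SZSZZ}. It heterodynes the returned light and uses the result to program an interferometer on the idlers. This front-end already preserves the leading term of $\CE$. Its Green Machine rate is evaluated by replacing a random displacement energy with its mean, followed by the same PPM expansion.

In this paper we prove Eq.~\eqref{eq:scaling} without determining the output state of the front-end or its click statistics. Section~\ref{sec:back} bounds the rate using only the vacuum probability and the coherence between vacuum and one photon. Section~\ref{sec:front} shows that both are determined by the action of the front-end on at most one idler photon. Section~\ref{sec:single} completes the proof for a receiver with a single SFG gate, where that action is a two-level rotation. Sections~\ref{sec:exact} and~\ref{sec:model} treat JDR1 and JDR2, first with the exact dynamics and $K\to\infty$, and then in the model of Ref.~\cite{Cox}. Throughout, $\eta$ and $\NB$ are fixed, the channel phase is known, and idler storage, gates and detectors are ideal.

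Several ingredients have precedents. Weak phase-modulated signals were analyzed by photon-number sectors in Ref.~\cite{JBD}, and the Hadamard scaling is known to survive phase noise~\cite{JLKBP}. Relative-entropy bounds for PPM appear in Ref.~\cite{ZJB}. Inequality~\eqref{eq:var} below is an instance of the variational bound of Ref.~\cite{NWJ}, and our code length is that of Ref.~\cite{WW}. The two-level rotation is the Jaynes--Cummings oscillation~\cite{JC}, whose dim-light form underlies Ref.~\cite{ZZS}. Finally, Ref.~\cite{Cox} observed numerically that a lone gate with $M=1$ works best at a reduced interaction time, although it then falls short of $\CE$.

\section{Joint detection of weak binary phase code words}\label{sec:back}

\subsection{Code and receiver back-end}

Let $L$ be a power of two and $H$ an $L\times L$ Hadamard matrix. Alice chooses $J\in\{1,\ldots,L\}$ uniformly and puts the sign $H_{Jl}$ on her $l$-th block of $M$ modes. Bob's front-end turns a block with sign $\pm$ into a state $\hat\sigma_\pm$ of one or more output modes, independently for different blocks. Fix a normalized linear combination $\hat b$ of these modes, and write $\hat b^{(l)}$ for its copy in block $l$. Define the one-photon states
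\begin{equation}
\ket{1_j}=\frac1{\sqrt L}\sum_{l=1}^L H_{jl}\,\hat b^{(l)\dagger}\ket0 .
\end{equation}

The back-end returns a guess $\hat J\in\{1,\ldots,L\}$ or an erasure. We use only one property of it:
\begin{quote}
(P) It always erases on $\ket0$, and it always returns $j$ on $\ket{1_j}$.
\end{quote}
A Green Machine followed by on-off detectors has this property, because it is the interferometer $H/\sqrt L$ and routes the photon of $\ket{1_j}$ to port $j$. It does not matter how multiple clicks are handled. By Shannon's coding theorem, the rate
\begin{equation}
\RM=\sup_L\frac{I(J;\hat J)}{ML}
\end{equation}
is achievable with a classical outer code.

\subsection{A rate bound from two matrix elements}

\begin{lemma}\label{lem:back}
Assume (P). Suppose that operators $0\le\hat T_\pm\le\hat\sigma_\pm$ satisfy
\begin{equation}
\bra0\hat T_\pm\ket0=z,\qquad \bra0\hat b\,\hat T_\pm\ket0=\pm z\alpha .\label{eq:two}
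\end{equation}
If $0<\cE\le|\alpha|^2$ and $1-z\le\epsilon\le e^{-2}$, then
\begin{equation}
M\RM\ge\cE\ln\frac{\cE}{15\,\epsilon^2\ln(1/\epsilon)} .\label{eq:back}
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be the probability that $\hat J=J$, and $q$ the probability of no erasure. Given $J=j$, the state dominates $\hat T=\bigotimes_l\hat T_{H_{jl}}$, and
\[
\bra0\hat T\ket0=z^L,\qquad \bra{1_j}\hat T\ket0=\sqrt L\,\alpha z^L .
\]
The Cauchy--Schwarz inequality gives $\bra{1_j}\hat T\ket{1_j}\ge L|\alpha|^2z^L$. By (P), the measurement operator for outcome $j$ dominates $\ket{1_j}\bra{1_j}$, and that for erasure dominates $\ket0\bra0$. Since $z^L\ge1-L\epsilon$,
\begin{equation}
L\cE(1-L\epsilon)\le p\le q\le L\epsilon .\label{eq:pq}
\end{equation}

For $t\ge1$, let $F(j,j')$ equal $t$ if $j'=j$ and $1$ otherwise. From $\ln x\le x-1$,
\begin{align}
p\ln t-I(J;\hat J)&=\E\ln\frac{F(J,\hat J)P(J)P(\hat J)}{P(J,\hat J)}\nonumber\\
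&\le (t-1)\,q/L\le t\epsilon .\label{eq:var}
\end{align}

Put $\ell=\ln(1/\epsilon)\ge2$. Choose $L$ with $1/2<L\epsilon\ell\le1$, and take $t=L\cE/\epsilon>\cE/(2\epsilon^2\ell)$. If $t<1$, the right side of Eq.~\eqref{eq:back} is negative and there is nothing to prove. Otherwise, Eq.~\eqref{eq:pq} gives $\cE\le2\epsilon$, so $t\le2L\le1/\epsilon$ and $L\epsilon\ln t\le1$. Therefore
\[
I(J;\hat J)/L\ge\cE(1-L\epsilon)\ln t-\cE\ge\cE(\ln t-2).
\]
Since $2e^2<15$, this proves Eq.~\eqref{eq:back}.
\end{proof}

The logarithmic gain thus appears whenever $|\alpha|^2$ is of order $n$ and $1-z=O(n)$.

\section{Entanglement-assisted communications with an SFG front-end}\label{sec:front}

\subsection{Capacities at low brightness}

Let $g(x)=(1+x)\ln(1+x)-x\ln x$ and $N'=N+\eta n$. The known capacity formulas~\cite{Gio14,BSST,HW,Gio03} are
\begin{align*}
C&=g(N')-g(N),\\
\CE&=g(n)+g(N')-g(\nu_+)-g(\nu_-),
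\end{align*}
where $2\nu_\pm=D-1\pm(N'-n)$ and $D^2=(n+N'+1)^2-4\eta n(n+1)$. Expanding gives $\nu_+=N+O(n)$ and $\nu_-=(1-\eta/y)n+O(n^2)$, from which Eqs.~\eqref{eq:C} and~\eqref{eq:CE} follow. Every achievable rate is at most $\CE$. To prove Eq.~\eqref{eq:scaling}, it is therefore enough to show that $\liminf\RM/\CE>0$.

\subsection{Structure of the transmitter and receivers}

For each block, Alice and Bob share $M$ TMSV pairs. Alice applies a phase $0$ or $\pi$ to her halves, which leaves each pair in the state
\begin{equation}
\frac1{\sqrt{1+n}}\sum_{i\ge0}(\pm\lambda)^i\ket i\ket i,\qquad\lambda^2=\frac n{1+n}.\label{eq:tmsv}
\end{equation}
She sends her halves through ${\cal N}$. Bob then holds return modes $\hat a_m$ and idlers $\hat c_m$, $1\le m\le M$.

He passes them through $K$ stages. Stage $i$ mixes each return with a fresh vacuum mode $\hat v_m$, tapping off $\hat s_m=\sqrt\kappa\,\hat a_m+\sqrt{1-\kappa}\,\hat v_m$. It applies SFG to the tapped modes, the idlers and a vacuum sum-frequency mode $\hat b_i$. It then undoes the beamsplitters and discards the $\hat v_m$. Up to a fixed phase shift of $\hat b_i$, the stage is the unitary
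\begin{equation}
\hat U_i=e^{\theta(\hat b_i^\dagger\hat B-\hat b_i\hat B^\dagger)},\qquad \hat B=\sum_m\hat s_m\hat c_m,\label{eq:U}
\end{equation}
where $\theta$ is the coupling strength times the duration. Photon-number conservation splits the generator into finite-dimensional blocks, so the power series used below converge. We consider three receivers.

\begin{enumerate}
\item \textbf{JDR0} has $K=\kappa=1$ and $\theta=\pi/(2\sqrt{My})$. The modes $\hat b=\hat b_1$ of the $L$ blocks enter one Green Machine. Bob returns the port that clicks, and erases unless there is exactly one.

\item \textbf{JDR1}~\cite{GZB,Cox} has $\kappa=1/K$ and $\theta=\pi/(2\sqrt M)$, and we take $K\ge y+1$. Each stage feeds its own Green Machine. Clicks at equally numbered ports are merged, and Bob decides as in JDR0.

\item \textbf{JDR2}~\cite{Cox} has the same stages as JDR1. Beamsplitters extract the single mode
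\begin{equation}
\hat b=\sum_{i=1}^K w_i\hat b_i,\qquad w_i\propto\Big(1-\frac{1+N'}{K}\Big)^{i-1},\label{eq:w}
\end{equation}
with $\sum_iw_i^2=1$, and feed it to one Green Machine. Bob returns the first port that clicks.
\end{enumerate}

JDR2 also allows the negatives of the Hadamard words and estimates the overall sign. Leaving out both features can only lower its optimized rate, so we ignore them in lower bounds. All three receivers satisfy (P). For JDR1 this holds with $\hat b$ as in Eq.~\eqref{eq:w}, because the photon of $\ket{1_j}$ reaches port $j$ of one of the $K$ Green Machines.

\subsection{Reduction to one idler photon}

Let $\hat\tau$ be the thermal state with $N$ mean photons. Draw a number state of the $M$ returns at random from $\hat\tau^{\otimes M}$, put all other modes in vacuum, and call the result $\ket\psi$. Its total photon number $k$ has mean $MN$ and variance $MNy$. Hence
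\begin{equation}
u=\frac{M+k}{My}\quad\text{has}\quad\E u=1,\quad{\rm Var}\,u<\frac1M .\label{eq:u}
\end{equation}
With $\hat A=\sum_m\hat a_m\hat c_m$ and $\hat W=\hat U_K\cdots\hat U_1$, define
\begin{equation}
h=\bra\psi\hat b\,\hat W\hat A^\dagger\ket\psi,\qquad \xi=\frac{|\E h|^2}{My}.\label{eq:h}
\end{equation}

\begin{lemma}\label{lem:front}
For each of the three receivers, if $Mn\le e^{-2}$ and $0<\xi_0\le\xi$, then
\begin{equation}
\RM\ge\xi_0\frac{\eta n}{y}\Big[\ln\frac1{Mn}-\ln\ln\frac1{Mn}-O(1)\Big].\label{eq:master}
\end{equation}
The $O(1)$ term depends only on a positive lower bound for $\xi_0\eta/y$.
\end{lemma}

\begin{proof}
The channel maps a coherent state $\ket\zeta$ to $\hat\tau$ displaced by $\sqrt\eta\,\zeta$. Comparing the constant terms and the coefficients of $\zeta$ gives ${\cal N}(\ket0\bra0)=\hat\tau$ and
\begin{equation}
{\cal N}(\ket1\bra0)=\sqrt\eta\,[\hat a^\dagger,\hat\tau]=\frac{\sqrt\eta}{y}\,\hat a^\dagger\hat\tau ,
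\end{equation}
where we used $\hat\tau\hat a^\dagger=(N/y)\hat a^\dagger\hat\tau$.

Let $\hat\Pi_Q$ project onto the states with $Q$ photons in total in the idler and sum-frequency modes. Let $\hat\rho_\pm$ be Bob's initial state for one block, including the vacuum ancillas. By Eq.~\eqref{eq:tmsv},
\begin{align*}
{\rm tr}\,\hat\Pi_0\hat\rho_\pm&=(1+n)^{-M}=:z,\\
\hat\Pi_1\hat\rho_\pm\hat\Pi_0&=\pm z\lambda\frac{\sqrt\eta}{y}\;\E\,\hat A^\dagger\ket\psi\bra\psi .
\end{align*}

The output $\hat\sigma_\pm$ is $\hat W\hat\rho_\pm\hat W^\dagger$ traced down to the sum-frequency modes. Define $\hat T_\pm$ in the same way, but keep only the vacuum term of the trace over the idlers. Then $0\le\hat T_\pm\le\hat\sigma_\pm$. The unitary $\hat W$ conserves $Q$ and is the identity on $Q=0$. Thus $\bra0\hat T_\pm\ket0=z$ and
\[
\bra0\hat b\,\hat T_\pm\ket0={\rm tr}\big[\hat b\,\hat W\hat\Pi_1\hat\rho_\pm\hat\Pi_0\big]=\pm z\lambda\frac{\sqrt\eta}{y}\,\E h .
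\]
So Eq.~\eqref{eq:two} holds with $|\alpha|^2=M\lambda^2\xi\eta/y$. Apply Lemma~\ref{lem:back} with $\epsilon=Mn$ and $\cE=M\lambda^2\beta$, where $\beta=\xi_0\eta/y$. This gives
\[
\RM\ge\frac{\beta n}{1+n}\ln\frac{\beta}{15Mn(1+n)\ln(1/Mn)},
\]
which implies Eq.~\eqref{eq:master}.
\end{proof}

By Eq.~\eqref{eq:CE}, a receiver with fixed $M$ asymptotically reaches at least the fraction $\xi$ of $\CE$. It remains to compute $h$.

\section{Performance evaluation of the receivers}

\subsection{A single SFG gate}\label{sec:single}

\begin{theorem}\label{thm:single}
For every fixed $M\ge1$, JDR0 satisfies
\begin{equation}
\liminf_{n\to0}\frac{\RM}{\CE}\ge\Big(1-\frac5{8M}\Big)^2 .
\end{equation}
With $M=\lceil\ln(1/n)\rceil$, it satisfies $\RM/\CE\to1$.
\end{theorem}

\begin{proof}
Here $\hat B=\hat A$. Since $\hat A\hat A^\dagger\ket\psi=(M+k)\ket\psi$, the generator $\hat b^\dagger\hat A-\hat b\hat A^\dagger$ acts as
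\[
\hat A^\dagger\ket\psi\mapsto(M+k)\,\hat b^\dagger\ket\psi,\qquad \hat b^\dagger\ket\psi\mapsto-\hat A^\dagger\ket\psi .
\]
This is a rotation with frequency $\sqrt{M+k}$, so
\begin{align}
h&=\sqrt{M+k}\,\sin\big(\theta\sqrt{M+k}\big)\nonumber\\
&=\sqrt{My}\;s\sin\frac{\pi s}2,\qquad s=\sqrt u .
\end{align}
We have $\sin(\pi s/2)\ge1-\frac{\pi^2}8(s-1)^2$ and $s=\frac12(1+u)-\frac12(s-1)^2$. Also $\frac12+\frac{\pi^2}8s\le\frac58(s+1)^2$ for $s\ge0$. Together these give
\[
s\sin\frac{\pi s}2\ge\frac{1+u}2-\frac58(u-1)^2 .
\]
Taking expectations with Eq.~\eqref{eq:u}, we find $\sqrt\xi\ge1-5/(8M)$. Lemma~\ref{lem:front} now proves the first claim. For $M=\lceil\ln(1/n)\rceil$ it gives
\[
\RM\ge\frac{\eta n}{y}\Big[\ln\frac1n-2\ln\ln\frac1n-O(1)\Big],
\]
and the second claim follows from $\RM\le\CE$.
\end{proof}

This completes the proof that a structured transceiver achieves Eq.~\eqref{eq:scaling}. Bright noise does not prevent coherent conversion in one gate. It raises the rotation frequency from $\sqrt M$ to $\sqrt{M+k}$, which concentrates around $\sqrt{My}$ for large $M$. A shorter interaction compensates for this.

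\subsection{JDR1 and JDR2 with the exact dynamics}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Fix $M\ge1$, and let $n\to0$ and $K\to\infty$ at any relative rate. Then JDR1 and JDR2 satisfy $\liminf\RM/\CE\ge\xi_M$, where
\begin{equation}
\xi_M=\frac2\gamma\Big(\E\,\frac{u\,(1-e^{-y(1+u)})}{1+u}\Big)^2>\frac17 .\label{eq:xiM}
\end{equation}
Moreover, $\xi_M\to\gamma/2$ as $M\to\infty$.
\end{theorem}

\begin{proof}
Consider stage $i$, and put $\hat\Omega^2=M+\sum_m\hat s_m^\dagger\hat s_m$. On states with empty idlers, $\hat B\hat B^\dagger=\hat\Omega^2$. Also $\hat B\hat A^\dagger\ket\psi=\sqrt\kappa\,(M+k)\ket\psi$. Summing the series in Eq.~\eqref{eq:U} gives
\begin{multline*}
\hat U_i\hat A^\dagger\ket\psi=\hat A^\dagger\ket\psi+\sqrt\kappa\,(M+k)\\
\times\Big[\hat b_i^\dagger\frac{\sin\theta\hat\Omega}{\hat\Omega}-\hat B^\dagger\frac{1-\cos\theta\hat\Omega}{\hat\Omega^2}\Big]\ket\psi .
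\end{multline*}

The modes $\hat v_m$ of this stage are never used again, and they are empty in the bra of Eq.~\eqref{eq:h}. We may therefore project them onto vacuum now. The projection turns $\hat B^\dagger$ into $\sqrt\kappa\,\hat A^\dagger$. It turns $f(\hat\Omega)\ket\psi$ into $\bra\psi f(\hat\Omega)\ket\psi\,\ket\psi$, since $\hat\Omega$ conserves the photon number of each pair $(\hat a_m,\hat v_m)$. The stage thus maps $\hat A^\dagger\ket\psi$ to $r\hat A^\dagger\ket\psi+d\,\hat b_i^\dagger\ket\psi$, where
\begin{align*}
d&=\sqrt\kappa\,(M+k)\,\bra\psi\hat\Omega^{-1}\sin\theta\hat\Omega\ket\psi,\\
1-r&=\kappa\,(M+k)\,\bra\psi\hat\Omega^{-2}(1-\cos\theta\hat\Omega)\ket\psi .
\end{align*}
Later stages leave $\hat b_i^\dagger\ket\psi$ unchanged, because its idlers are empty. Hence
\begin{equation}
h=d\sum_{i=1}^Kw_i\,r^{i-1}.\label{eq:hK}
\end{equation}

Fix $\psi$ and take the limit. The tapped modes are empty with probability $(1-1/K)^k\to1$, and then $\Omega=\sqrt M$ and $\theta\Omega=\pi/2$. So $\sqrt K\,d\to\sqrt M\,yu$ and $K(1-r)\to yu$. By Eq.~\eqref{eq:w}, $\sqrt K\,w_i=\sqrt{2y/\gamma}\,e^{-yi/K}+o(1)$ uniformly in $i$. Equation~\eqref{eq:hK} is then a Riemann sum, and
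\[
\frac h{\sqrt{My}}\to\sqrt{\frac2\gamma}\;yu\int_0^1e^{-y(1+u)x}\,dx .
\]
Since $|h|\le\|\hat A^\dagger\ket\psi\|=\sqrt{M+k}$, dominated convergence gives $\xi\to\xi_M$. Lemma~\ref{lem:front} yields the rate bound.

For the bound on $\xi_M$, note that $y(1+u)\ge2$. By Cauchy--Schwarz and Eq.~\eqref{eq:u},
\[
\E\frac u{1+u}\ge\frac{(\E u)^2}{\E[u(1+u)]}\ge\frac13 .
\]
Hence $\xi_M\ge\frac29(1-e^{-2})^2>\frac17$. As $M\to\infty$, $u\to1$ in probability. The function averaged in Eq.~\eqref{eq:xiM} is bounded and continuous, and equals $\gamma/2$ at $u=1$. So $\xi_M\to\gamma/2$.
\end{proof}

\subsection{JDR1 and JDR2 in the displaced-thermal model}\label{sec:model}

Lemma~\ref{lem:back} also gives the rate in the approximate model of Ref.~\cite{Cox}. There the $K$ outputs of a JDR1 block are independent displaced thermal states. They have thermal photon number $\NT=nN'/K$ and amplitudes $\pm\alpha_i$, with
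\[
\alpha_i^2=\frac{M\eta n(1+n)}K\Big(1-\frac{y'}K\Big)^{2(i-1)},\qquad y'=1+N'.
\]
A JDR2 block gives one displaced thermal mode. Its $\NT$ is a fixed positive fraction of $nN'$, and its amplitude is $\pm\alpha_0$, where
\begin{equation}
\alpha_0^2=\sum_{i=1}^K\alpha_i^2=\frac{M\eta n(1+n)}{y'}\,\frac{1-(1-y'/K)^{2K}}{2-y'/K}.\label{eq:a0}
\end{equation}

\begin{theorem}\label{thm:model}
In this model, for every fixed $M\ge1$ and uniformly in $K\ge y+1$, both receivers satisfy
\begin{equation}
\RM\ge\frac{\gamma\eta n}{2y}\Big[\ln\frac1n-\ln\ln\frac1n-O(1)\Big]\label{eq:model}
\end{equation}
as $n\to0$. Also, $\lim_{K\to\infty}\lim_{n\to0}\RM/\CE=\gamma/2$.
\end{theorem}

\begin{proof}
A displaced thermal state $\hat\rho$ with amplitude $\zeta$ has
\[
\bra0\hat\rho\ket0=\frac{e^{-|\zeta|^2/(1+\NT)}}{1+\NT},\qquad
\frac{\bra1\hat\rho\ket0}{\bra0\hat\rho\ket0}=\frac{\zeta}{1+\NT}.
\]
Take $\hat T_\pm=\hat\sigma_\pm$. Since $w_i=\alpha_i/\alpha_0$, Eq.~\eqref{eq:two} holds with $\alpha=\alpha_0/(1+\NT)$ and $1-z\le\alpha_0^2+nN'$. For $n<1$, the last fraction in Eq.~\eqref{eq:a0} lies in $[\gamma/2,1]$. Lemma~\ref{lem:back}, with $\epsilon$ a constant multiple of $n$, gives Eq.~\eqref{eq:model}.

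Conversely, each mode has entropy $g(\NT)$ for every code word. The Holevo bound~\cite{Hol73} and subadditivity limit the contribution of a mode with amplitude $\pm\zeta$ to
\[
g(\NT+|\zeta|^2)-g(\NT)\le|\zeta|^2\ln(1+1/\NT).
\]
So $M\RM\le\alpha_0^2\ln(1+1/\NT)$. At fixed $K$, this and Lemma~\ref{lem:back} show that $M\RM/[\alpha_0^2\ln(1/n)]\to1$. The last fraction in Eq.~\eqref{eq:a0} tends to $\gamma/2$ as $n\to0$ and then $K\to\infty$.
\end{proof}

\section{Conclusion}

The logarithmic gain of SFG transceivers follows from one coherence, between zero and one idler photons. Computing it exactly proves the scaling law of Ref.~\cite{Cox} for both of its receivers and every $M$. Within the model of that paper, the same bound recovers the $n\ln(1/n)$ and $n\ln\ln(1/n)$ terms of its rate formula as achievable terms. With the exact dynamics, the fraction of $\CE$ that we guarantee at finite $M$ is $\xi_M$, which approaches $\gamma/2$ for large $M$. A single gate with a shorter interaction time raises this fraction to $1$ as $M$ grows.

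We have not optimized the term of order $n$, and our results do not bear on the conjectured optimality of the vacuum-or-not receiver of Ref.~\cite{Cox}. All three receivers studied here require efficient SFG at the single-photon level, which the receiver of Refs.~\cite{SZZ,SZSZZ} avoids. The effect of loss inside the gate is left for future work.

\end{document}
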